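# Low-gain rotational maneuvering of generic planar rigid formations beyond local convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motion parameters added to the gradient controller are known to steer a rigid formation without distortion, provided that the gradient gain is large and the agents start near the desired shape. In this paper we show that, for rotations in the plane, a small gain gives a far larger region of attraction. We consider any generically rigid graph, with a desired shape and center of rotation outside a proper algebraic set. We construct constant motion parameters with the following property. If the gain $c$ is small relative to the angular speed $\omega$, then almost every initial formation of size up to a constant times $\sqrt{\omega/c}$ converges exponentially to the desired rotating formation or to its mirror image. If the distance errors pass through a fixed saturation, the restriction on the size disappears. For generic minimally rigid formations with at least four agents, such convergence always fails once the gain is large enough.

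**Index Terms.** Formation Control, Rigid Formation, Motion Control, Almost Global Convergence.

## I. Introduction

Robots that patrol around a point of interest have to reach a prescribed shape and rotate as a whole, often starting from positions unrelated to that shape. Gradient control of the inter-agent distances [2] is attractive for such tasks because it needs neither communication nor a common frame. Mismatches in the prescribed distances set the formation in motion [3], and Garcia de Marina, Jayawardhana and Cao [1] turned them into design parameters. Their main theorem gives local exponential convergence to the desired shape and motion, for infinitesimally and minimally rigid formations and a sufficiently large gradient gain. The recent general theory of mismatches [4] is also local for distance-based control.

One obstacle to a global result is that the edge lengths rarely determine the shape. On triangulated graphs, for example, gradient laws attain the distances almost globally [5], but in any of their many realizations. Known remedies use more edges or more information. Real Laplacians stabilize a generic planar shape up to affine maps exactly when the graph is 3-rooted [6], and they have been combined with motion parameters on universally rigid frameworks [7]. Complex Laplacians maneuver formations globally on 2-rooted graphs [8], but they need a common handedness and leave the scale to a separate controller. The almost global law for static shapes in [9] works on any connected graph, and uses internal states, messages and a common handedness.

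We keep the controller of [1] and exploit the combinations of motion parameters that produce no velocity at the desired shape, which are discarded there. For planar rotations with a generic shape and center, this improves the main theorem of [1] in three ways. First, the region of attraction of the desired motion and its mirror image contains any given bounded set, up to a null set, once the gain is small. With saturated distance errors the convergence is almost global. Second, the lower bound on the gain is replaced by an upper bound on $c/\omega$, so one gain serves all sufficiently high speeds. Third, the graph can be any generically rigid graph. It need not be minimally rigid, globally rigid or 3-rooted. We know of no earlier result of this kind for this controller. The mirror image cannot be excluded, since the controller commutes with reflections. Pure translations and formations in $\mathbb R^3$, which [1] treats locally, are not covered.

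Several ingredients come from earlier work. We place poles near a singular compensator, following Wang [10] and Rosenthal, Schumacher and Willems [11], and we choose large gains one at a time as Fisher and Fuller [12] do. Affine dependencies on neighborhoods are studied in [13], and differentiating a generic stress is a standard device in global rigidity [14]. The averaged dynamics is the competition between rotating and standing waves known from symmetric Hopf bifurcation [15].

Section II collects facts about rigid formations. Section III recalls the controller and shows the limitation of large gains. The motion parameters are designed in Section IV, and the main theorem is proved in Section V.

## II. Preliminaries

We identify the plane with $\mathbb C$, with imaginary unit $\iota$ and real inner product $\langle\cdot,\cdot\rangle$. We write $\mathbf 1$ for the all-one column, $\mathbf 1_X$ for the indicator column of a set $X$, and $\mathbf e_j$ for the unit rows.

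### A. Formations and graphs

Let $\mathbb G=(\mathcal V,\mathcal E)$ be an undirected graph with $n\ge3$ vertices. For $T\subseteq\mathcal V$, let $N(T)$ be the set of vertices outside $T$ with a neighbor in $T$, and let $N[T]=T\cup N(T)$. A *fragment* is a nonempty set $T$ with $|N(T)|=2$ and $N[T]\ne\mathcal V$.

The vector $q\in\mathbb C^n$ lists the desired positions relative to the desired center of rotation, and $d_{ij}=|q_i-q_j|$. It is *generic* if its $2n$ real coordinates are algebraically independent over $\mathbb Q$. In that case no three of its points are collinear.

A *flex* is a vector $v\in\mathbb C^n$ with $\langle v_i-v_j,q_i-q_j\rangle=0$ on all edges. We call $\mathbb G$ *rigid* if, for generic $q$, every flex is an infinitesimal motion of the whole plane. We use three elementary facts about rigid graphs.

- They are 2-connected.
- Deleting or adding a vertex of degree two preserves rigidity.
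- If $T$ and its complement both have at least two vertices, then at least three edges join them.

### B. Affine dependencies

In this subsection and in Section IV, $\mathbb G$ is rigid and $q$ is generic.

A column $x$ is *affine on* $X\subseteq\mathcal V$ if $x_j$ is an affine function of $(\operatorname{Re}q_j,\operatorname{Im}q_j)$ for $j\in X$. Equivalently, $x$ is annihilated by
$$D(X)=\{\text{real rows }\ell\text{ supported on }X:\ \ell\mathbf 1=0,\ \ell q=0\}.$$
This space has dimension $\max(|X|-3,0)$. Put $D_u=D(N[u])$ and $D_T=\sum_{u\in T}D_u$.

Let $\mathcal R(q)$ be the solution space of a homogeneous linear system whose coefficients are polynomials over $\mathbb Q$ in the coordinates of $q$. The system has maximal rank at the generic $q$, so nearby $\mathcal R$ has a basis of rational functions over $\mathbb Q$. In particular, every solution can be continued smoothly as $q$ varies. Call $L\in\mathcal R(q)$ *generic* if its coordinates in this basis, together with those of $q$, are algebraically independent. Almost every $L$ is generic, and we have the following principle.

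**(G)** A rational identity over $\mathbb Q$ that holds at a generic pair $(q,L)$ holds at all nearby pairs $(q',L')$ with $L'\in\mathcal R(q')$. In particular, ranks are locally constant.

Suppose that $x$ is affine on $N[u]$ with gradient $g_u\in\mathbb C$, and that $\ell_u\in D_u$ is continued along $q+t\dot q$. Differentiating $\ell_u\mathbf 1=0$ and $\ell_uq=0$ gives
$$\dot\ell_ux=-\langle g_u,\ell_u\dot q\rangle.\tag{1}$$

**Lemma 2.1.** *Let $a\ne b$, and let $x\in\mathbb R^n$ be affine on $N[u]$ for all $u\notin\{a,b\}$. Then $x$ is affine on $Z\cup\{a,b\}$ for each component $Z$ of $\mathbb G-\{a,b\}$. Consequently $D_{\mathcal V\setminus\{a\}}=D(\mathcal V)$ for every $a$.*

*Proof.* Subtract an affine function so that $x_a=x_b=0$. Let $f$ be a nonzero affine function vanishing at $a$ and $b$, hence at no other vertex. Put $v_a=v_b=0$, and $v_u=x_u\nabla f-f_ug_u$ otherwise. For every edge $uj$,
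$$\langle v_u,q_j-q_u\rangle=x_uf_j-f_ux_j.$$
The right side is antisymmetric in $u,j$, so $v$ is a flex. It vanishes at two points, so $v=0$. Thus $x/f$ is constant on each $Z$. For the last claim, choose $b$ such that $\mathbb G-\{a,b\}$ is connected. ∎

**Lemma 2.2.** *Suppose that rows $\ell_u\in D_u$, $u\in T$, sum to zero, and that this is their only linear relation up to a factor. Then $D_T=D(N[T])$.*

*Proof.* Let $D_Tx=0$. Continue the rows along $q+t\dot q$, keeping their sum zero. By (1), $\sum_u\langle g_u,\ell_u\dot q\rangle=0$ for all $\dot q$, so $\sum_ug_u\ell_u=0$. Hence all the $g_u$ equal some $g$, and $x_j-\langle g,q_j\rangle$ is constant on each $N[u]$. Rows with different constants have disjoint supports, so those with a given constant sum to zero. Thus there is only one constant, and $x$ is affine on $N[T]$. ∎

The next lemma is a form of the known result for rooted graphs in [6]. We include a short proof.

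**Lemma 2.3.** *Suppose that $|N(T)|\ge3$ for every nonempty $T\subseteq S$. If $L$ has generic rows $\ell_u\in D_u$, $u\in S$, then all principal minors of $L_{SS}$ are nonzero.*

*Proof.* Otherwise take a minimal $T$ with $\det L_{TT}=0$. Then $\mathbb G[T]$ is connected, and $\operatorname{adj}L_{TT}=xy^\top$ with no zero entries in $x$ or $y$. Extend $x$ by zero. By (G), $\sum_uy_u\dot\ell_ux=0$ along every deformation of $(q,L)$.

Deformations with $q$ fixed give $D_Tx=0$. General deformations then give $\sum_uy_ug_u\ell_u=0$ by (1), so $g_u$ is constant on $T$. Hence $x$ is affine on $N[T]$. It is nonzero and vanishes on $N(T)$, which contradicts $|N(T)|\ge3$. ∎

## III. Gradient control with motion parameters

The motion parameters of [1] let each agent $i$ add to its velocity an arbitrary real combination of the vectors $p_j-p_i$, $j\in N(i)$. We collect them in a real matrix $\omega M$, where $\omega>0$ is the angular speed. We call $M$ a *motion matrix* if its row $i$ is supported on $N[i]$ and
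$$M\mathbf 1=0,\qquad Mq=\iota q.$$
In the notation of [1], an edge $k=(i,j)$ has $\mu_k=-\omega M_{ij}$ and $\tilde\mu_k=\omega M_{ji}$. The closed loop is
$$\dot p=\omega Mp-c\nabla V(p),\qquad(\nabla V)_i=\sum_{j\in N(i)}d_{ij}^2\,\sigma\!\left(\frac{|p_i-p_j|^2}{d_{ij}^2}\right)(p_i-p_j),\tag{2}$$
with $V(q)=0$. We consider the two error functions
$$\sigma_1(s)=s-1,\qquad\sigma_2(s)=\frac{s-1}{s+1}.$$
With $\sigma_1$, (2) is exactly the system in the main theorem of [1]. The function $\sigma_2$ is a saturated version. In both cases (2) has the solutions
$$\tau\mathbf 1+e^{\iota(\omega t+\theta)}q\qquad\text{and}\qquad\tau\mathbf 1+e^{-\iota(\omega t+\theta)}\bar q,\qquad\tau\in\mathbb C,\ \theta\in\mathbb R.\tag{3}$$
These are the desired motion and its mirror image. A clockwise rotation is obtained by exchanging $q$ and $\bar q$.

With a large gain, the restriction on the initial condition in [1] cannot be dropped.

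**Proposition 3.1.** *Let $\mathbb G$ be minimally rigid with $n\ge4$, let $q$ be generic, and fix $M$ and $\omega$. For all sufficiently large $c$, a fixed nonempty open set of initial conditions gives solutions that converge to none of the motions (3).*

*Proof.* Hendrickson [16] proved that a generic planar framework with $n\ge4$, which loses rigidity when some edge is deleted, has a noncongruent realization $q'$ with the same edge lengths. The $2n-3$ squared lengths are algebraically independent, so they form a regular value of the edge function.

Hence the orbit of $q'$ has a neighborhood, compact modulo translations, in which $V$ vanishes only on that orbit and $\|\nabla V\|^2\ge\lambda V$ for some $\lambda>0$. For small $\eta>0$, the part of $\{V\le\eta\}$ in this neighborhood lies in its interior. Where $V=\eta$ we have $\dot V\le-c\lambda\eta+O(\omega)$, so that part is forward invariant for large $c$. ∎

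## IV. Design of the motion parameters

Define $F\in\mathbb C^n$ by
$$F_i=\sum_{j\in N(i)}d_{ij}^2(q_i-q_j).\tag{4}$$
This section proves the following result.

**Theorem 4.1.** *If $\mathbb G$ is rigid and $q$ is generic, there is a motion matrix $M$ such that*

*(a) the eigenvalues $0,\pm\iota$ are simple, and all other eigenvalues have negative real part;*

*(b) the number $\gamma=\psi F/\psi q$, where $\psi$ is a left eigenvector for $\iota$, has positive real part.*

Condition (a) drives the formation towards the affine images of $q$. Condition (b) makes the gradient term select the congruent ones.

### A. Designs with infinite gains

For each $u$ fix a real row $m_u$ supported on $N[u]$ with $m_u\mathbf 1=0$ and $m_uq=\iota q_u$. Put $r_u(s)=s\mathbf e_u-m_u$. A *design* is a matrix $P(s)$ with rows $\epsilon_ur_u(s)+\ell_u$, where $\epsilon_u\in\mathbb R$ and $\ell_u\in D_u$. Let $E=\operatorname{diag}(\epsilon_u)$. The designs with $E=I$ are the matrices $sI-M$ with $M$ a motion matrix, while $\epsilon_u=0$ represents an infinite gain.

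The columns $\mathbf 1,q,\bar q$ are null vectors of $P(0),P(\iota),P(-\iota)$, respectively. Hence
$$\det P(s)=s(s^2+1)\chi(s)$$
for a real polynomial $\chi$. If $\chi(\iota)\ne0$, then $P(\iota)$ has a left null vector $\psi$, unique up to a factor. From $P(s)q=(s-\iota)Eq$ we get $\operatorname{adj}P(\iota)Eq=-2\chi(\iota)q$. So $\gamma=\psi EF/\psi Eq$ is defined, and
$$\operatorname{adj}P(\iota)\,EF=-2\chi(\iota)\,\gamma\,q.\tag{5}$$
In particular $\gamma$ depends continuously on such a design.

We call a design *stable* if $\chi\ne0$, all roots of $\chi$ have negative real part, and $\operatorname{Re}\gamma>0$. This definition makes sense for any $F\in\mathbb C^n$.

**Lemma 4.2.** *Let $P$ be a stable design and $S=\{u:\epsilon_u=0\}$. If all principal minors of $P_{SS}$ are nonzero, then there is a stable design with $E=I$.*

*Proof.* The polynomial $\det P$ has degree $n-|S|$ and leading coefficient $\det P_{SS}\prod_{u\notin S}\epsilon_u$. Give one $u\in S$ a small $\epsilon_u\ne0$. The degree rises by one, while $\gamma$ and the old roots of $\chi$ change little. The new root is real and asymptotic to a nonzero constant times $1/\epsilon_u$, so it is negative for one sign of $\epsilon_u$. Repeat until $S$ is empty, and multiply by $E^{-1}$. ∎

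### B. One dependency shared by the agents

In this subsection and the next we make the following assumption. It is removed in Section IV-D.

**Assumption 4.3.** $\mathbb G$ has at least four vertices, is not 3-connected, and every fragment contains a vertex of degree two.

Let $\Pi$ be the set of vertices of degree two, $k=|\Pi|$, and $U=\mathcal V\setminus\Pi$. There are two disjoint fragments, so $k\ge2$. No two vertices of $\Pi$ are adjacent. Hence $|U|\ge2$ and $\mathbb G[U]$ is rigid, so it is connected, and 2-connected if $|U|\ge3$.

The agents $w\in\Pi$ have $D_w=0$, so they have no free parameters. The agents in $U$ will stabilize them jointly. Let $\mathcal R$ be the space of matrices $L$ with rows $\ell_u\in D_u$, $u\in U$, such that $\sum_u\ell_u=0$.

**Lemma 4.4.** *A generic $L\in\mathcal R$ has rank $|U|-1$.*

*Proof.* Let $Y=\{\eta\in\mathbb R^U:\eta^\top L=0\}$, which contains $\mathbf 1$. A *circuit* is a minimal nonempty support of a vector in $Y$. Every vector in $Y$ is a sum of vectors in $Y$ supported on circuits inside its own support.

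Let $X$ be the support of a vector in $Y$. We divide $X$ into *blocks* by linking the circuits in $X$ that overlap. Lemma 2.2 applies to each circuit after scaling its rows, and two affine functions that agree on some $N[u]$ are equal. Therefore
$$D_Z=D(N[Z])\quad\text{for every block }Z.\tag{6}$$

*Step 1: $U$ is a single block.* Suppose that $Z\ne U$ is a block of $U$. Then $\sum_{u\in Z}\ell_u=0$. By (G) this holds throughout $\mathcal R$, so $D_Z\cap D_{U\setminus Z}=0$.

Take $j\in N(Z)\cap U$. There is an $x$ with $D_{U\setminus Z}x=0$ and $D_Z(x-\mathbf e_j^\top)=0$. By (6) we may subtract an affine function so that $x=\mathbf e_j^\top$ on $N[Z]$. Then $x$ is affine on $N[u]$ for all $u$ outside $C=N(j)\cap Z$. Since $x$ is affine on $N[j]$, equals one at $j$ and vanishes on $C$, we have $|C|\le2$.

If $|C|=1$, then $x$ is affine by Lemma 2.1, which is impossible because $|N[Z]|\ge4$. If $|C|=2$, Lemma 2.1 shows that $x$ has no zero on the component of $\mathbb G-C$ containing $j$. So $j$ is the only vertex of that component adjacent to $C$. By 2-connectivity the component is $\{j\}$, contradicting $j\in U$.

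From now on suppose that $\dim Y\ge2$. Divide $U$ into *classes*, the maximal sets on which every vector of $Y$ is constant. Circuits are unions of classes. Fix $\vartheta\in Y$ with distinct values $\vartheta_J$ on the classes $J$. Then $U\setminus J$ is the support of $\vartheta-\vartheta_J\mathbf 1$, so its blocks are defined.

*Step 2: there is a circuit $T$ such that $U\setminus J$ is a single block for every class $J\subseteq T$.* If no class splits $U$ in this way, any circuit will do. Otherwise choose a class $J_0$ such that $U\setminus J_0$ has several blocks, and one such block $Z$, with $|Z|$ minimal over all choices.

Let $J\subseteq Z$ be a class. Take a circuit $T_0\subseteq U\setminus J$ containing $J_0$, with vector $\eta_0$. The space $Y$ is spanned by $\eta_0$ and by vectors supported in single blocks of $U\setminus J_0$. If $T_0$ missed one of these blocks, restriction to that block would preserve $Y$. Every circuit would then lie in it or avoid it, contrary to Step 1.

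So $T_0$ meets all of them, and $U\setminus Z$ lies in one block of $U\setminus J$. Any other block of $U\setminus J$ would lie in $Z\setminus J$, contradicting minimality. Thus any circuit $T\subseteq Z$ will do.

Let $T$ consist of $h$ classes. Call a vertex *private* to a class $J\subseteq T$ if it is not in $N[U\setminus J]$. Let $X$ be the set of vertices of $N[T]$ that are private to no such class.

*Step 3: $|X|\le h+2$.* Write $\ell_J=\sum_{u\in J}\ell_u$, and similarly $\ell'_J$ for another matrix $L'$. The space $W=\operatorname{span}\{\ell_J:J\subseteq T\}$ has dimension at most $h-1$.

Let $\eta\in Y$ have support $T$, and let $L'\in\mathcal R$. By (G), $\eta$ and $\vartheta$ continue as left null vectors of $L+tL'$ that are constant on classes, with $\eta$ still supported on $T$. Differentiating at $t=0$ gives
$$\sum_{J\subseteq T}\eta_J\ell'_J\in W,\qquad\operatorname{diag}(\vartheta)L'+\operatorname{diag}(\dot\vartheta)L\in\mathcal R.$$
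For $J\subseteq T$, the class sums of the second matrix equal $\vartheta_J\ell'_J$ modulo $W$. Iterating this operation and then using the first relation, we get $\sum_{J\subseteq T}\eta_J\vartheta_J^{\,m}\ell'_J\in W$ for all $m\ge0$. By Vandermonde's determinant,
$$\ell'_J\in W\quad\text{for all }L'\in\mathcal R\text{ and all classes }J\subseteq T.\tag{7}$$

Now let $\lambda\in D(X)$. By Lemma 2.2, $\lambda=\sum_{J\subseteq T}\lambda^J$ with $\lambda^J\in D_J$. At a vertex private to $J$, both $\lambda$ and the other summands vanish, so $\lambda^J$ vanishes too. Hence $\lambda^J\in D(N[U\setminus J])=D_{U\setminus J}$, by Step 2 and (6). So $\lambda^J=\ell'_J$ for some $L'\in\mathcal R$, and (7) gives $D(X)\subseteq W$. Thus $|X|-3\le h-1$.

*Step 4: contradiction.* We have $T\ne U$, because $\dim Y\ge2$.

Suppose first that all classes in $T$ are singletons. Then no vertex is private, so $X=N[T]$ and $|N(T)|\le2$. If $N[T]=\mathcal V$, then $N(T)$ contains $\Pi$ and $U\setminus T$, which is too many vertices. Otherwise $T$ is a fragment disjoint from $\Pi$, contrary to Assumption 4.3.

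Suppose next that some class $J\subseteq T$ is not a singleton. Then $\mathbb G[U]$ is 2-connected. Each class in $T$ has a vertex adjacent to another class, and each nonsingleton class has at least two. These vertices lie in $X$. The set $X$ also contains $N(T)\cap U$, which has at least $\min(2,|U\setminus T|)$ elements.

By Step 3 it follows that $|U\setminus T|=1$, that $J$ is the only nonsingleton class, that exactly two vertices of $J$ are adjacent to $U\setminus J$, and that $X\cap\Pi=\emptyset$. Each vertex of $\Pi$ has a neighbor in $T$, so it is private, necessarily to $J$. Then $U\setminus J$ is a fragment disjoint from $\Pi$, again a contradiction. ∎

### C. Pole placement

Let $L\in\mathcal R$ be generic, and let $\mathcal K=\ker L\subseteq\mathbb R^n$. This space has dimension $k+1$ and contains the affine functions.

We first show that all proper principal minors of $L_{UU}$ are nonzero. Let $\Delta$ be the Laplacian of $\mathbb G[U]$, padded with zero columns. For small $t$, the matrix $L+t\Delta$ has zero row sums, zero column sums and rank $|U|-1$. Its kernel therefore varies continuously, so $L+t\Delta\in\mathcal R(q')$ for some $q'$ near $q$. The proper principal minors of $\Delta_{UU}$ are positive, so those of $(L+t\Delta)_{UU}$ are nonzero for small $t\ne0$. Now (G) gives the claim.

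It follows that $\operatorname{adj}L_{UU}=\phi\mathbf 1^\top$, where $\phi$ has no zero entry. Fix $a\in U$. Then $(x_\Pi,x_a)$ are coordinates on $\mathcal K$. Define a $k\times k$ matrix $A_0$ and a column $b_0$ by
$$m_wx=(A_0x_\Pi+b_0x_a)_w,\qquad x\in\mathcal K,\ w\in\Pi.\tag{8}$$

**Lemma 4.5.** *The pair $(A_0,b_0)$ is controllable.*

*Proof.* Consider triples $f,\operatorname{Re}q',\operatorname{Im}q'$ in $\mathcal K$ that are linearly independent on each $N[w]$, $w\in\Pi$. Such a triple determines real rows $m'_w$, supported on $N[w]$, by $m'_wf=0$ and $m'_wq'=\iota q'_w$. These rows determine a pair as in (8), whose Kalman determinant is a rational function of the triple. We show that this function is not identically zero.

For each $w$ choose a neighbor $u(w)$, and put $\hat m_w=\lambda_w\mathbf e_w+\delta\mathbf e_{u(w)}$ with distinct real $\lambda_w$. The corresponding pair is $\hat A=\operatorname{diag}(\lambda_w)+O(\delta)$ and $\hat b_w=\delta\phi_{u(w)}/\phi_a$. It is controllable for small $\delta\ne0$.

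Let $x(s)$ be the element of the complexification of $\mathcal K$ with $x_a=1$ and $x_\Pi=(sI-\hat A)^{-1}\hat b$. Then $\hat m_wx(s)=sx_w(s)$. By controllability, no nonzero functional on $\mathcal K$ annihilates $x(s)$ identically. The three coordinates in $N[w]$ are independent on $\mathcal K$, so the corresponding entries of $x(s)$ have a nonzero Wronskian.

Choose a real $s_0$ at which all these Wronskians are defined and nonzero. For small $\varpi>0$, the vectors $f=x(s_0)$ and $q'=x(s_0+\iota\varpi)$ give a triple of the required kind, with $m'_w=(\hat m_w-s_0\mathbf e_w)/\varpi$. Its pair $((\hat A-s_0I)/\varpi,\hat b/\varpi)$ is controllable.

Hence there are triples with a controllable pair arbitrarily close to $(\mathbf 1,\operatorname{Re}q,\operatorname{Im}q)$. For such a triple put $\tilde q_j=q'_j/f_j$ and $\tilde L=L\operatorname{diag}(f)\in\mathcal R(\tilde q)$. The rows $m_w$ belonging to $\tilde q$ are $m'_w\operatorname{diag}(f)/f_w$. So the pair (8) for $(\tilde q,\tilde L)$ differs from the controllable one only by scaling the coordinates. The lemma follows from (G). ∎

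**Proposition 4.6.** *Under Assumption 4.3, for every $F\in\mathbb C^n$ that is not affine on $\mathcal V$, there is a stable design with $E=I$.*

*Proof.* By Lemma 2.1, $D_U=D(\mathcal V)$ and each projection $\mathcal R\to D_u$ is onto. So we can choose the generic $L$ with $LF\ne0$.

Restriction to $U$ maps the row space of $L$ isomorphically onto the annihilator of $\phi$. That annihilator is spanned by the rows $\phi_b\mathbf e_a-\phi_a\mathbf e_b$. Hence there are $b\in U\setminus\{a\}$ and a row $\lambda=\vartheta^\top L$ such that $\lambda$ vanishes on $S=U\setminus\{a,b\}$ and
$$\lambda_a\lambda_b\ne0,\qquad\lambda F\ne0.$$

Let $P_0$ be the singular design with rows $\ell_u$ on $U$ and $r_w$ on $\Pi$. Its principal minor omitting $a$ is $\kappa\det(sI-A_0)$ with $\kappa\ne0$. Therefore $\operatorname{adj}P_0=\nu(s)\mathbf 1_U^\top$, where $P_0\nu=0$ and
$$\nu_a=\kappa\det(sI-A_0),\qquad\nu_\Pi=\kappa\operatorname{adj}(sI-A_0)b_0.$$
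By Lemma 4.5, the map $\ell\mapsto\ell\nu$ takes the real rows onto the polynomials of degree at most $k$, and its kernel is the row space of $L$. In particular $\nu(\iota)\ne0$.

Consider designs $P=P_0+tP_1+t^2P_2$, where $P_1$ and $P_2$ have zero rows on $\Pi$ and $\epsilon_u=0$ on $S$. Since $\lambda q=0$, the row $\sum_{v\in\mathcal V}\lambda_vm_v$ lies in $D(\mathcal V)=D_U$. So we can choose $P_1$ with
$$\mathbf 1_U^\top P_1=\lambda_ar_a+\lambda_br_b+\sum_{v\in\mathcal V}\lambda_vm_v=s\lambda-\sum_{w\in\Pi}\lambda_wr_w.\tag{9}$$
Then $\mathbf 1_U^\top P_1\nu=0$, and hence
$$\det P=t^2\big(\mathbf 1_U^\top P_2\nu+R(s)\big)+O(t^3),$$
with $R$ independent of $P_2$.

The row $\mathbf 1_U^\top P_2$ can be any element of $\mathbb Rr_a+D(\mathcal V)$. The space $D(\mathcal V)\nu$ has dimension $(n-3)-(|U|-1)=k-2$, and $r_a\nu$ has degree $k+1$. So we obtain a space of dimension $k-1$ of polynomials of degree at most $k+1$. They are all divisible by $s(s^2+1)$, because $\det P$ always is. By dimension, they are all such multiples.

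Also, $\det P$ has degree $k+2$ and leading coefficient $t^2\lambda_a\lambda_b\det L_{SS}+O(t^3)$. Thus a suitable $P_2$ gives
$$\chi=t^2\big(\chi_0+O(t)\big),\qquad\chi_0(s)=\lambda_a\lambda_b\det L_{SS}\,(s+s_1)^{k-1},$$
for any chosen $s_1>0$. For small $t\ne0$ of either sign, all roots of $\chi$ have negative real part.

To compute $\gamma$, extend $\vartheta$ by zero and put
$$\varrho=\mathbf 1_U^\top+t\Big(\sum_{w\in\Pi}\lambda_w\mathbf e_w-\iota\vartheta^\top\Big).$$
By (9), $\varrho P(\iota)=O(t^2)$, while $\varrho EF=t\lambda F+O(t^2)$. Replace row $a$ of both $P(\iota)$ and $EF$ by these combinations. This multiplies $\operatorname{adj}P(\iota)EF$ by $\varrho_a=1+O(t)$. Column $a$ of the new adjugate is $\nu(\iota)+O(t)$, and its other columns are $O(t^2)$. Hence
$$\operatorname{adj}P(\iota)EF=t(\lambda F)\nu(\iota)+O(t^2).$$
By (5), $\gamma=(\gamma_0+O(t))/(t\chi_0(\iota))$, where $\gamma_0\ne0$ does not depend on $s_1$.

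Since $k\ge2$, we can choose $s_1$ with $\operatorname{Re}(\gamma_0/\chi_0(\iota))\ne0$. One sign of $t$ then gives $\operatorname{Re}\gamma>0$. Finally $P_{SS}$ is close to $L_{SS}$, so Lemma 4.2 applies. ∎

### D. Proof of Theorem 4.1

Let $F$ be as in (4). We distinguish two cases.

*Case 1: $\mathbb G$ is a triangle or is 3-connected.* For a triple $R\subseteq\mathcal V$, the set $S=\mathcal V\setminus R$ satisfies the hypothesis of Lemma 2.3. Take the design with generic rows $\ell_u$ on $S$ and rows $r_u$ on $R$. Its polynomial $\chi$ is a nonzero constant. Write $F=\tau\mathbf 1+\gamma_Rq+\gamma'\bar q$ on $R$. Since $P(\iota)\mathbf 1=\iota E\mathbf 1$ and $P(\iota)\bar q=2\iota E\bar q$, the design has $\gamma=\gamma_R$.

Along $q+tF$, the area of the triangle $R$ changes at the relative rate $2\operatorname{Re}\gamma_R$ at $t=0$. By the Cauchy–Binet formula, the sum of the squared areas of all triples is a positive multiple of the determinant of the $2\times2$ scatter matrix of the points about their centroid. The derivative of that matrix is
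$$2\sum_{ij\in\mathcal E}d_{ij}^2(q_i-q_j)(q_i-q_j)^\top,$$
with the points viewed in $\mathbb R^2$. This is positive definite, so $\operatorname{Re}\gamma_R>0$ for some $R$. Lemma 4.2 concludes this case.

*Case 2: $n\ge4$ and $\mathbb G$ is not 3-connected.* We first check that $F$ is not affine on any four vertices. Otherwise, labelling them $1,2,3,4$, we get a polynomial identity $\sum_{i=1}^4\delta_i(q)F_i(q)=0$, where the $\delta_i$ are signed areas.

Set $q_1=-1$, $q_3=t\in\mathbb R$, $q_4=\iota\epsilon$, and all other $q_j=0$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$0=tF_1-(1+t)F_2+F_3=(a_{23}-a_{13})t^4+(\deg3+a_{23}-3a_{13})t^3+O(t^2)$$
as $t\to\infty$, where $a_{ij}$ is the adjacency matrix. So vertex $3$ has degree two and is adjacent to $1$ and $2$. Exchanging the roles of $1$ and $4$ shows that it is adjacent to $4$ as well, a contradiction.

We now prove by induction on $n$ that in Case 2 a stable design with $E=I$ exists for *every* $F$ that is not affine on any four vertices. If all minimal fragments are singletons, Proposition 4.6 applies. Otherwise let $T$ be a minimal fragment with $|T|\ge2$ and $N(T)=\{a,b\}$. At least three edges leave $T$, so we may assume that $a$ has at least two neighbors in $T$. Let $w\in T$ be a neighbor of $b$.

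Form $\mathbb G'$ from $\mathbb G-T$ as follows. If $b$ has at least two neighbors in $T$, add the edge $ab$ when it is absent. Then attach $w$ to $a$ and $b$.

The graph $\mathbb G'-w$ is rigid, because each of its flexes extends to a flex of $\mathbb G$ by a rigid motion of $T$. If $ab$ is an edge, take the motion that matches the flex at $a$ and $b$. Otherwise $w$ is the only neighbor of $b$ in $T$, and we take the motion that matches at $a$ and preserves the length of $wb$. So $\mathbb G'$ is rigid, has at least four vertices, and has a vertex of degree two. By induction it has a stable design $sI-M'$ for the restriction of $F$.

By minimality of $T$, Lemma 2.3 applies to $S=T\setminus\{w\}$. The kernel of the resulting matrix $L$ has dimension $n-|S|$, so it consists exactly of the columns that are affine on $N[T]$. On this kernel, $x_a,x_b,x_w$ are linear combinations of any three entries in $N[T]$. The agents $w$ and $a$ each have three such entries in their closed neighborhoods in $\mathbb G$. So does $b$, unless all its neighbors in $\mathbb G'$ are already neighbors in $\mathbb G$.

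Hence each row of $sI-M'$ becomes a row of a design for $\mathbb G$ after adding a combination of rows of $L$. Together with the rows of $L$, we obtain a design for $\mathbb G$. Undoing these row operations makes it block triangular and does not change $E$. So its polynomial $\chi$ is $\det L_{SS}$ times that of $sI-M'$, and its $\gamma$ is the same. Lemma 4.2 completes the induction. ∎

**Remark 4.7.** The motion is essential for (a). If $Mq=0$ instead, the rows of all agents of degree two vanish. With four such agents, the kernel of $M$ is then larger than the space of affine functions.

## V. Stability analysis

We now turn to the closed loop. As in [1], $z$ denotes the stacked vector of the relative positions $p_i-p_j$ over the edges.

**Theorem 5.1.** *Let $\mathbb G$ be generically rigid in the plane, with $n\ge3$. For every $q$ outside a proper real algebraic subset of $\mathbb C^n$, there are a motion matrix $M$ and a constant $\rho>0$ such that the following holds whenever $0<c\le\rho\omega$. Both families of motions (3) are locally exponentially stable for (2), and the solution converges exponentially to one of these motions*

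*(i) for almost every $p(0)$ with $\|z(0)\|^2\le\rho\,\omega/c$, if $\sigma=\sigma_1$;*

*(ii) for almost every $p(0)\in\mathbb C^n$, if $\sigma=\sigma_2$.*

*Proof.* By the Tarski–Seidenberg theorem, the set of $q$ that have distinct points and admit a motion matrix satisfying (a) and (b) is semialgebraic. By Theorem 4.1 it is dense, so its complement lies in a proper algebraic set. Fix such $q$ and $M$.

We divide the argument into four parts: the return map, boundedness, the possible limit sets, and the behavior near each of them. Constants may depend on $q$, $M$ and $\sigma$, but not on $\varepsilon=c/\omega$.

*Part 1: the return map.* Rescale time so that $\dot p=Mp-\varepsilon\nabla V(p)$. Solutions exist for all $t\ge0$, since $\sigma\ge-1$ gives $\frac{d}{dt}\|p\|^2\le C\|p\|^2$. Write
$$p=\tau\mathbf 1+\alpha q+\beta\bar q+y,$$
with $y$ in the stable subspace of $M$. Normalizing $\psi q=1$, we have $\alpha=\psi p$ and $\beta=\bar\psi p$. The variable $\tau$ does not affect the others.

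Put $\xi=(\alpha,\beta)$. Choose a norm with $\|e^{2\pi M}y\|\le\kappa\|y\|$ and $\kappa<1$, and let $r^2=|\xi|^2+\|y\|^2$. The norm $r$ is equivalent to $\|z\|$. The time-$2\pi$ map is a local diffeomorphism of the form
$$\xi^+=\xi+\varepsilon f(\xi,y,\varepsilon),\qquad y^+=e^{2\pi M}y+\varepsilon h(\xi,y,\varepsilon),\tag{10}$$
with $f$ and $h$ smooth.

Let $w(t)=\alpha e^{\iota t}+\beta e^{-\iota t}$, let $\operatorname{avg}$ denote the mean over a period, and put
$$\Phi(\xi)=\operatorname{avg}\int_1^{|w|^2}\sigma(s)\,ds.$$
This function depends only on $|\alpha|$ and $|\beta|$. Its Wirtinger derivatives are $\Phi_{\bar\alpha}=\operatorname{avg}(\sigma(|w|^2)we^{-\iota t})$ and $\Phi_{\bar\beta}=\operatorname{avg}(\sigma(|w|^2)we^{\iota t})$.

For $\varepsilon=0$ and $y=0$, an edge with $q_i-q_j=de^{\iota\varphi}$ has $p_i-p_j=d\,w(t+\varphi)$. So it contributes $d^2(q_i-q_j)\Phi_{\bar\alpha}$ to $\operatorname{avg}(e^{-\iota t}(\nabla V)_i)$. Summing over the edges, $\operatorname{avg}(e^{-\iota t}\nabla V)=\Phi_{\bar\alpha}F$, and similarly $\operatorname{avg}(e^{\iota t}\nabla V)=\Phi_{\bar\beta}\bar F$. Variation of constants gives
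$$f_0(\xi):=f(\xi,0,0)=-2\pi(\gamma\Phi_{\bar\alpha},\ \bar\gamma\Phi_{\bar\beta}).\tag{11}$$

*Part 2: boundedness.* For $r\ge1$, put $\mu=r^2$ if $\sigma=\sigma_1$, and $\mu=1$ if $\sigma=\sigma_2$. The field $\nabla V$ vanishes at zero and has Lipschitz constant $O(\mu)$ on balls of radius $O(r)$. So if $\varepsilon\mu$ is small, the solution stays within $O(\varepsilon\mu r)$ of the linear one for a period. Hence $f,h=O(\mu r)$ and $f-f_0=O(\mu\|y\|+\varepsilon\mu^2r)$. By Young's inequality,
$$(r^+)^2-r^2\le-\tfrac12(1-\kappa^2)\|y\|^2-4\pi\varepsilon\operatorname{Re}\gamma\,\operatorname{avg}\big(\sigma(|w|^2)|w|^2\big)+O(\varepsilon^2\mu^2r^2).$$

Since $\operatorname{avg}|w|^2=|\xi|^2$, the average here is at least $|\xi|^4-|\xi|^2$ for $\sigma_1$, and at least $|\xi|^2-2$ for $\sigma_2$. One of $|\xi|^2$ and $\|y\|^2$ is at least $r^2/2$. So there are constants $r_0\ge1$ and $\rho_0,c_0>0$ with
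$$(r^+)^2\le(1-c_0\varepsilon\mu)r^2\qquad\text{if }r\ge r_0\text{ and }\varepsilon\mu\le\rho_0.$$
For $r\le r_0$ and small $\varepsilon$ we have $r^+\le2r_0$. Thus, for small $\rho$, every orbit in (i) or (ii) eventually stays in $r\le2r_0$. By (10), it eventually also satisfies $y=O(\varepsilon)$.

*Part 3: the possible limit sets.* To find the critical points of $\Phi$, it suffices to take $\alpha,\beta\ge0$. Put $s_\pm=\alpha\pm\beta$. Then $|w|^2=s_+^2\cos^2t+s_-^2\sin^2t$, and with $\sigma$ evaluated at $|w|^2$,
$$\Phi_{\bar\alpha}+\Phi_{\bar\beta}=2s_+\operatorname{avg}(\sigma\cos^2t),\qquad\Phi_{\bar\alpha}-\Phi_{\bar\beta}=2s_-\operatorname{avg}(\sigma\sin^2t).\tag{12}$$

At a critical point with $s_-\ne0$, both averages vanish. Then $\operatorname{avg}(\sigma\cdot(|w|^2-1))=0$, which forces $|w|\equiv1$. If $s_-=0$, the first average has positive derivative in $s_+>0$ and a unique zero $s_0$. At that zero,
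$$\operatorname{avg}(\sigma\sin^2t)=-\operatorname{avg}(\sigma\cos2t)<0,\tag{13}$$
because $\sigma(s_0^2\cos^2t)$ increases with $\cos2t$.

So there are four critical sets: the origin, the torus $|\alpha|=|\beta|=s_0/2$, and the circles $\{|\alpha|=1,\beta=0\}$ and $\{\alpha=0,|\beta|=1\}$. With $y=0$, the circles correspond to the motions (3), and they consist of fixed points of (10).

Once $y=O(\varepsilon)$, (11) gives
$$\Phi(\xi^+)-\Phi(\xi)=-4\pi\varepsilon\operatorname{Re}\gamma\,\big(|\Phi_{\bar\alpha}|^2+|\Phi_{\bar\beta}|^2\big)+O(\varepsilon^2).$$
Fix a small $\delta>0$. We claim that, for small $\varepsilon$, each orbit eventually stays within $\delta$ of one critical set.

Steps have length $O(\varepsilon)$. So crossing the shell between the distances $\delta/2$ and $\delta$ from a critical set lowers $\Phi$ by at least some $\eta>0$ independent of $\varepsilon$. Choose $\delta'<\delta/4$ such that $\Phi$ is within $\eta/3$ of the critical value on each $2\delta'$-neighborhood.

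For small $\varepsilon$, every step starting outside the $\delta'$-neighborhoods lowers $\Phi$ by a fixed amount. Hence the orbit visits these neighborhoods infinitely often. If it leaves a $\delta$-neighborhood between two consecutive visits, then the second visit is to a set with a lower critical value. This can happen at most three times, which proves the claim.

*Part 4: behavior near the critical sets.* We use local coordinates $(u,v,\theta)$ for $\xi$, some of which may be absent.

- At the origin, $u=\xi$.
- At the torus, $u=|\alpha|-|\beta|$, $v=|\alpha|+|\beta|-s_0$ and $\theta=(\arg\alpha,\arg\beta)$.
- At the circle $\beta=0$, $v=(|\alpha|-1,\beta)$ and $\theta=\arg\alpha$. The other circle is symmetric.

The field $f_0$ vanishes on $u=v=0$, and there the $(u,v)$ part of its Jacobian is block diagonal. The $u$ block has positive definite symmetric part, and the $v$ block has negative definite symmetric part. At the torus this follows from (12) and (13). At the origin the block is $2\pi\operatorname{diag}(\gamma,\bar\gamma)$. At the circle it is $-2\pi\sigma'(1)\operatorname{diag}(2\operatorname{Re}\gamma,\bar\gamma)$.

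Lift $\theta$ to real values. Take two points in the convex box $|u|,|v|,\|y\|\le2\delta$, with difference $\Delta$. The mean value theorem applied to (10) gives constants $\lambda,C>0$ with
$$\begin{aligned}
|\Delta u^+|&\ge(1+2\lambda\varepsilon)|\Delta u|-\varepsilon\mathcal B,\\
|\Delta v^+|&\le(1-2\lambda\varepsilon)|\Delta v|+\varepsilon\mathcal B,\\
|\Delta\theta^+|&\le|\Delta\theta|+C\varepsilon(|\Delta u|+|\Delta v|)+\varepsilon\mathcal B,\\
\|\Delta y^+\|&\le\kappa\|\Delta y\|+C\varepsilon|\Delta|,
\end{aligned}\tag{14}$$
where $\mathcal B=C\|\Delta y\|+C(\delta+\varepsilon)|\Delta|$.

At the origin and at the torus, put
$$\mathcal Q=|\Delta u|-|\Delta v|-\tfrac\lambda C|\Delta\theta|-\sqrt\varepsilon\,\|\Delta y\|.$$
If $\mathcal Q\ge0$, then $|\Delta|=O(|\Delta u|+\|\Delta y\|)$. For small $\delta$ and $\varepsilon$, (14) then gives
$$\mathcal Q^+-\mathcal Q\ge\varepsilon\big(\lambda-O(\delta+\sqrt\varepsilon)\big)|\Delta u|+\big((1-\kappa)\sqrt\varepsilon-O(\varepsilon)\big)\|\Delta y\|\ge\tfrac12\lambda\varepsilon\,\mathcal Q.$$
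But $\mathcal Q\le4\delta$ in the box. So two distinct points that differ only in $u$ cannot both stay in the box forever. By Fubini's theorem, the closed set of points that stay is null. Its preimages under the iterates of (10) are null as well. By Part 3, almost every orbit in (i) or (ii) therefore eventually stays in the box of one of the circles.

In such a box, compare a point with the fixed point that has the same $\theta$ and $v=y=0$. By (14),
$$|v^+|+\sqrt\varepsilon\,\|y^+\|\le(1-\lambda\varepsilon)\big(|v|+\sqrt\varepsilon\,\|y\|\big).$$
This proves local exponential stability and exponential convergence to the circle.

Consequently $\nabla V(p(t))$ decays exponentially. The derivatives of $\tau$, $e^{-\iota t}\alpha$ and $e^{\iota t}\beta$ are $O(\|\nabla V\|)$, so these quantities converge exponentially. Hence $p(t)$ converges exponentially to a single motion in (3). ∎

Parts 1 to 4 use only (a), (b), nonzero edge lengths and the connectivity of $\mathbb G$. So particular nongeneric shapes can be treated by checking (a) and (b) directly.

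**Example 5.2.** Take the square $q=(1,\iota,-1,-\iota)^\top$, with its four sides and the diagonal $13$, rotating about its center. The matrix
$$M=\frac12\begin{bmatrix}-1&2&-1&0\\-1&0&1&0\\-1&0&-1&2\\1&0&-1&0\end{bmatrix}$$
is a motion matrix with eigenvalues $0,\pm\iota,-1$. Its left eigenvector for $\iota$ is $\bar q^\top$, so $\gamma=\frac14\sum_{ij\in\mathcal E}d_{ij}^4=8$. The conclusions of Theorem 5.1 therefore hold. The folded configuration in which agents $2$ and $4$ coincide satisfies all five distance constraints, yet for a small gain it attracts at most a null set of the initial conditions in (i) or (ii).

## VI. Conclusions

We have shown that constant motion parameters can remove the shape ambiguities of distance-based control, up to a reflection of the whole formation. This holds for every generically rigid graph in the plane, for a generic shape and center of rotation, and for a gain that is small relative to the angular speed. With the controller of [1], convergence holds almost everywhere in a region of size proportional to $\sqrt{\omega/c}$. With saturated errors it is almost global.

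The design is centralized, as in [1], and may require large parameters. We give no general bounds on $\|M\|$ or $\rho$. Such bounds, pure translations and formations in $\mathbb R^3$ are left for future work.

## References

[1] H. Garcia de Marina, B. Jayawardhana and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," *IEEE Trans. Robotics*, 2016, arXiv:1604.07849.

[2] L. Krick, M. E. Broucke and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, 2009.

[3] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Trans. Automatic Control*, 2016.

[4] H. García de Marina, "A geometric theory of inconsistent measurements in distributed formation control," arXiv:2612.32482, 2026.

[5] X. Chen, M.-A. Belabbas and T. Başar, "Global stabilization of triangulated formations," *SIAM J. Control Optim.*, 2017.

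[6] Z. Lin, L. Wang, Z. Chen, M. Fu and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Automatic Control*, 2016.

[7] H. Garcia de Marina, J. Jimenez Castellanos and W. Yao, "Leaderless collective motions in affine formation control," arXiv:2104.03412, 2021.

[8] H. Garcia de Marina, "Distributed formation maneuver control by manipulating the complex Laplacian," *Automatica*, 2021, arXiv:2009.07625.

[9] J. Zhao, Y. Wu and H. García de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

[10] X. Wang, "Grassmannian, central projection, and output feedback pole assignment of linear systems," *IEEE Trans. Automatic Control*, 1996.

[11] J. Rosenthal, J. M. Schumacher and J. C. Willems, "Generic eigenvalue assignment by memoryless real output feedback," *Systems & Control Letters*, 1995.

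[12] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, 1958.

[13] S. J. Gortler, C. Gotsman, L. Liu and D. P. Thurston, "On affine rigidity," arXiv:1011.5553, 2010.

[14] S. J. Gortler, A. D. Healy and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, 2010.

[15] M. Golubitsky and I. Stewart, "Hopf bifurcation in the presence of symmetry," *Arch. Rational Mech. Anal.*, 1985.

[16] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, 1992.
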